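# Fractal paths of implicit iterates for monotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be an infinite-dimensional, smooth, strictly convex, and reflexive real Banach space. For a maximal monotone operator $A$, we study the path formed by the solutions of $x=\beta(J+A)^{-1}Jx$, $0\le\beta<1$. If the norm is $q$-uniformly convex, then every such path has Hausdorff dimension at most $q/2$. Conversely, in every $X$ we construct a convex minimization problem on the unit ball whose path has dimension at least $q(X)/2$, where $q(X)$ is the infimum of the convexity exponents of all equivalent norms. Consequently, the largest dimension of a path in an infinite-dimensional $L^p$ space, $2<p<\infty$, is exactly $p/2$, and no smooth strictly convex renorming lowers it. If $X$ is not superreflexive, then some path has infinite dimension.

**MSC:** 47H05; 47J25; 46B03; 28A78

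**Keywords:** Hausdorff dimension; implicit iteration; martingale; monotone operator; superreflexive space; Tikhonov regularization; uniform convexity

## 1 Introduction

A zero of a monotone operator can often be reached by following the solutions of a family of regularized equations. Let $X$ be a smooth, strictly convex, and reflexive real Banach space with normalized duality mapping $J$, and let $A\colon X\to2^{X^*}$ be maximal monotone. Kohsaka [1] considered the implicit scheme

$$x_n=\beta_n(J+\lambda_nA)^{-1}Jx_n,\tag{1.1}$$

where $\beta_n\in[0,1)$ and $\lambda_n>0$. Suppose that the domain of $A$ is bounded and has $0$ in its closure, and that $X$ has the Kadec-Klee property and a uniformly Gâteaux differentiable norm. By [1, Theorem 3.5], $\{x_n\}$ then converges strongly to the zero of $A$ of least norm whenever $\inf_n\lambda_n>0$ and $\beta_n\to1$. Earlier results of this kind can be found in [2–4].

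If $\lambda_n$ is constant, it can be absorbed into $A$. Every sequence (1.1) then lies on the *path* $x_A$ defined by

$$x_A(\beta)=\beta(J+A)^{-1}Jx_A(\beta),\qquad0\le\beta<1.\tag{1.2}$$

Our purpose is to find out how much regularity of this path can be added to the conclusions of [1].

In a Hilbert space, the path is locally Lipschitz. Torralba [5] and Bolte and Pauwels [6] constructed Tikhonov regularization paths of infinite length in the Euclidean plane. In their examples, the length accumulates only at the end of the path, and the Hausdorff dimension is one. For convex minimization, it is known that $O(\varepsilon^{-1/2})$ solutions suffice to approximate a path over a compact parameter interval to within $\varepsilon$ in objective value [7]. We know of no earlier example of a path of dimension greater than one.

We show that such examples are forced by the isomorphic structure of the space. Let $q(X)$ be the infimum of all $q$ for which $X$ has an equivalent $q$-uniformly convex norm. For infinite-dimensional $X$, Theorem 3.1 states the following.

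- If the given norm is $q$-uniformly convex, then every path is locally Hölder continuous of order $2/q$, and so has dimension at most $q/2$.
- Whichever smooth and strictly convex norm is given, some path has dimension at least $q(X)/2$. It comes from minimizing a Gâteaux differentiable convex function over the unit ball.

The two bounds agree in $L^p$ spaces and in Schatten classes. For an arbitrary norm they need not agree, but they always do once the infimum over renormings is taken. This gives a characterization of $q(X)$, and of superreflexivity, in terms of the scheme (1.1).

The upper bound is elementary, and the lower bound is the main result. It requires a large Cantor set on which an arbitrary given norm is flat at every point and at every scale. We obtain this set from a sum of independent, randomly stopped martingales. The passage from martingale estimates to renormings, and the use of submultiplicativity in Lemma 3.2, are adapted from Enflo [8] and Pisier [9].

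Section 2 gives a necessary condition and a sufficient condition for a family of directions to occur along a path. Section 3 contains the main theorem. In Section 4, we deduce the results on renormings and on $L^p$, and we exhibit a fractal path in a least squares problem with only two equations.

## 2 Preliminaries

In what follows, $X$ is a smooth, strictly convex, and reflexive real Banach space with unit sphere $S_X$ and closed unit ball $C$. The indicator function of $C$ is $i_C$. We write $\hat w=w/\|w\|$ for $w\ne0$, and $\hat0=0$. For $v,w\in X$, put

$$\psi(v,w)=\|v\|-\langle v,J\hat w\rangle=\|v\|-\|w\|-\langle v-w,J\hat w\rangle.$$

The function $\psi(\cdot,w)$ is continuous, convex, and nonnegative, and it vanishes at $w$. We have $\psi(v,w)=\|v\|\psi(\hat v,\hat w)$ and

$$2-\|v+w\|\le\psi(v,w)\le\|v-w\|\qquad(v,w\in S_X).\tag{2.1}$$

The second difference of the norm is

$$\Delta(w;v)=\|w+v\|+\|w-v\|-2\|w\|=\psi(w+v,w)+\psi(w-v,w).\tag{2.2}$$

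A norm is *$q$-uniformly convex* if there is $c>0$ such that $2-\|v+w\|\ge c\|v-w\|^q$ for all unit vectors $v,w$. We recall three facts about spaces of dimension at least two; see [9–11]. First, such an exponent satisfies $q\ge2$. Second, $q$-uniform convexity is equivalent to the existence of $c'>0$ such that

$$\|w+v\|^q+\|w-v\|^q\ge2\|w\|^q+c'\|v\|^q\tag{2.3}$$

for all $v,w$. Third, it is equivalent to $p$-uniform smoothness of the dual norm, where $1/p+1/q=1$. Here a norm is *$p$-uniformly smooth* if there is $K>0$ such that

$$\|w+v\|^p+\|w-v\|^p\le2\|w\|^p+K\|v\|^p\tag{2.4}$$

for all $v,w$.

For an infinite-dimensional Banach space $Y$, let $q(Y)\in[2,\infty]$ be the infimum of all $q$ such that $Y$ has an equivalent $q$-uniformly convex norm. By [8, 9], $q(Y)$ is finite if and only if $Y$ is superreflexive. By (2.3), the $\ell^q$-sum of a $q$-uniformly convex space and a Euclidean space is $q$-uniformly convex. Hence, if $X$ is infinite-dimensional, then

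$$q(Y)=q(X)\quad\text{for every closed subspace }Y\subset X\text{ of finite codimension}.\tag{2.5}$$

We denote Hausdorff dimension with respect to the norm by $\dim_H$. The dimension of a countable union is the supremum of the dimensions of its members, and a Hölder mapping of order $\alpha$ multiplies dimension by at most $1/\alpha$. In particular, $w\mapsto\hat w$ does not increase dimension, because it is Lipschitz on each set $\{\|w\|\ge1/n\}$.

Let $A$ be maximal monotone. By Rockafellar's surjectivity theorem [12] and the strict monotonicity of $J$, for each $t>0$ there is a unique point $y_A(t)$ such that

$$-tJy_A(t)\in Ay_A(t).$$

Put $y=(J+A)^{-1}Jx$ in the equation $x=\beta(J+A)^{-1}Jx$. Since $J$ is homogeneous, we see that the equation has exactly one solution, namely

$$x_A(\beta)=\beta\,y_A(1-\beta).\tag{2.6}$$

If $0\in A0$, then $y_A$ vanishes identically. Otherwise it vanishes nowhere.

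**Lemma 2.1** *Let $A$ be maximal monotone with $0\notin A0$. Write $y_A(t)=R_t\,\omega(t)$ with $R_t>0$ and $\omega(t)\in S_X$. If $0<s<t$, then $R_t\le R_s\le(t/s)R_t$ and*

$$t\,\psi(\omega(s),\omega(t))+s\,\psi(\omega(t),\omega(s))\le\frac{(t-s)^2}{t}.\tag{2.7}$$

*Proof* Monotonicity gives $\langle y_A(s)-y_A(t),\,sJy_A(s)-tJy_A(t)\rangle\le0$. After expansion, this reads

$$R_sR_t\bigl(t\,\psi(\omega(s),\omega(t))+s\,\psi(\omega(t),\omega(s))\bigr)\le(R_s-R_t)(tR_t-sR_s).$$

The right side would be negative if $R_s<R_t$ or if $sR_s>tR_t$. This proves the first assertion. It follows that $0\le R_s-R_t\le R_s(t-s)/t$ and $0\le tR_t-sR_s\le(t-s)R_t$, which gives (2.7). □

Apart from constants and a change of parameter, this condition on the directions is also sufficient. The proof uses the classical construction of a convex function as a supremum of affine functions, as in [13].

**Lemma 2.2** *Let $T\subset(0,1/2)$ be nonempty, and let $\omega\colon T\to S_X$ satisfy*

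$$\psi(\omega(s),\omega(t))\le\frac{(s-t)^2}{16}\qquad(s,t\in T).\tag{2.8}$$

*Then there is a Lipschitz, Gâteaux differentiable, convex function $f\colon X\to\mathbb R$ such that, for $A=\partial(f+i_C)$ and every $t\in T$, the point $x_A\bigl(\frac{1-2t}{1-t}\bigr)$ is a positive multiple of $\omega(t)$. If $X$ is $2$-uniformly smooth, then $\nabla f$ is Lipschitz.*

*Proof* For $t\in T$, put $R_t=1/(1+t)$, $y_t=R_t\,\omega(t)$, and

$$\ell_t(y)=\tfrac12(1-R_t)^2-(1-R_t)\bigl(\langle y,J\omega(t)\rangle-R_t\bigr).$$

Since $1-R_t=tR_t$, the gradient of $\ell_t$ is $-tJy_t$. The function $h=\sup_{t\in T}\ell_t$ is finite, convex, and Lipschitz. For $s,t\in T$, we have

$$\ell_s(y_s)-\ell_t(y_s)=\tfrac12(R_s-R_t)^2-(1-R_t)R_s\,\psi(\omega(s),\omega(t)).$$

This is nonnegative by (2.8), because $|R_s-R_t|\ge|s-t|/4$ and $(1-R_t)R_s\le1/2$. Thus $h(y_s)=\ell_s(y_s)$, and therefore $-sJy_s\in\partial h(y_s)$.

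Let $f$ be the Moreau envelope

$$f(x)=\min_{y\in X}\bigl\{h(y)+\tfrac12\|x-y\|^2\bigr\}.$$

It is convex and Lipschitz. If the minimum at $x$ is attained at $y$, then $f\le h(y)+\frac12\|\cdot-y\|^2$, with equality at $x$. Hence $\partial f(x)=\{J(x-y)\}$, and $f$ is Gâteaux differentiable. If (2.4) holds with $p=2$, the same majorant gives

$$0\le f(x+v)-f(x)-\langle v,\nabla f(x)\rangle\le f(x+v)+f(x-v)-2f(x)\le\tfrac K2\|v\|^2$$

for all $x,v$, so that $\nabla f$ is Lipschitz.

Let $t\in T$ and $z_t=(1-t)y_t$. Since $J(z_t-y_t)=-tJy_t\in\partial h(y_t)$, the minimum at $z_t$ is attained at $y_t$. Consequently,

$$\nabla f(z_t)=-\frac{t}{1-t}Jz_t.$$

The operator $A=\partial(f+i_C)$ is maximal monotone [14], and $\|z_t\|<1$. Thus $y_A(t/(1-t))=z_t$, and (2.6) completes the proof. □

## 3 The Hausdorff dimension of a path

We now state the main theorem.

**Theorem 3.1** *Let $X$ be an infinite-dimensional, smooth, strictly convex, and reflexive real Banach space with closed unit ball $C$.*

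(i) *Suppose that the norm of $X$ is $q$-uniformly convex. Then, for every maximal monotone operator $A$, the path $x_A$ is Hölder continuous of order $2/q$ on each compact subinterval of $[0,1)$, and $\dim_Hx_A([0,1))\le q/2$.*

(ii) *There is a Lipschitz, Gâteaux differentiable, convex function $f\colon X\to\mathbb R$ such that $A=\partial(f+i_C)$ satisfies*

$$\dim_Hx_A([\beta_0,1))\ge\frac{q(X)}2\qquad\text{for every }\beta_0\in[0,1).$$

*If $X$ is $2$-uniformly smooth, then $f$ can be chosen with Lipschitz gradient.*

*Proof of Theorem 3.1(i)* We may assume that $0\notin A0$. Fix $t_0\in(0,1)$ and use the notation of Lemma 2.1. The function $t\mapsto R_t$ is bounded and Lipschitz on $[t_0,1]$. For $t_0\le s<t\le1$, (2.1) and (2.7) give

$$c\,\|\omega(s)-\omega(t)\|^q\le\psi(\omega(s),\omega(t))\le t_0^{-2}(t-s)^2.$$

Since $2/q\le1$, (2.6) shows that $x_A$ is Hölder continuous of order $2/q$ on $[0,1-t_0]$. The bound on the dimension follows by taking a countable union. □

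Part (ii) needs three lemmas. By a *martingale* we mean a finite martingale $M_0,\dots,M_n$ on a finite probability space, and we write $d_k=M_k-M_{k-1}$. We call it *admissible* if $M_0=0$ and $d_k=0$ wherever $\|M_{k-1}\|\ge1$. In other words, it stops on leaving the open unit ball.

For $r\in(0,1)$, put $\chi_r(v)=\|v\|/r$ if $\|v\|\ge r$, and $\chi_r(v)=0$ otherwise. For a Banach space $Y$, define

$$H_Y(r)=\sup\frac{\mathbb E\sum_k\chi_r(d_k)}{\mathbb E\max\{1,\|M_n\|\}}\in[0,\infty],$$

where the supremum is over all admissible $Y$-valued martingales. The point of the first lemma is that its bound holds at every scale and involves no constant depending on $Y$.

**Lemma 3.2** *Let $Y$ be an infinite-dimensional Banach space and $0<\sigma<q(Y)$. Then $1+H_Y(r)>r^{-\sigma}$ for every $r\in(0,1)$.*

*Proof* Write $H=H_Y$. We first prove that

$$1+H(rs)\le(1+H(r))(1+H(s))\qquad(0<r,s<1).\tag{3.1}$$

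We may assume that the right side is finite. Let $M_0,\dots,M_n$ be admissible. Put $\tau_0=0$. Let $\tau_{i+1}$ be the first $k>\tau_i$ with $\|M_k-M_{\tau_i}\|\ge r$, or $n$ if there is no such $k$. Then $\tau_n=n$. By optional sampling, $N_i=M_{\tau_i}$ is a martingale, and it is admissible.

Conditionally on any atom of the $\sigma$-algebra at time $\tau_i$ on which $\tau_i<n$, the process

$$k\mapsto\bigl(M_{\min\{\tau_i+k,\,\tau_{i+1}\}}-M_{\tau_i}\bigr)/r$$

is also an admissible martingale. Since $\chi_s(v/r)=\chi_{rs}(v)$, summing over the atoms and over $i$ gives

$$\mathbb E\sum_k\chi_{rs}(d_k)\le H(s)\,\mathbb E\sum_{i:\,\tau_i<n}\max\{1,\|N_{i+1}-N_i\|/r\}.$$

In the last sum, only the final index can have $\|N_{i+1}-N_i\|<r$. The right side is therefore at most

$$H(s)\Bigl(1+\mathbb E\sum_i\chi_r(N_{i+1}-N_i)\Bigr)\le H(s)(1+H(r))\,\mathbb E\max\{1,\|M_n\|\}.$$

Thus $H(rs)\le H(s)(1+H(r))$, which implies (3.1).

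Now suppose that $1+H(r)\le r^{-\sigma}$ for some $r$. By (3.1), $H(r^j)\le r^{-j\sigma}$ for all $j\ge1$. Fix $q$ with $\sigma<q<q(Y)$. We shall reach a contradiction by constructing an equivalent $q$-uniformly convex norm on $Y$.

Let $U=\{x\in Y:\|x\|<1/2\}$. For $x\in U$, let $h_j(x)$ be the supremum of $\mathbb E\,\#\{k:\|d_k\|\ge r^j\}$ over all $U$-valued martingales with $M_0=x$. For such a martingale, $M_k-x$ is admissible and has norm less than one. Hence $0\le h_j\le r^{-j\sigma}$.

The function $h_j$ is even. Two martingales starting at $x$ and $y$ can be joined by one initial step from any convex combination of $x$ and $y$. This shows that $h_j$ is concave, and that

$$h_j\Bigl(\frac{x+y}2\Bigr)\ge\frac{h_j(x)+h_j(y)}2+1\qquad\text{if }\|x-y\|\ge2r^j.$$

Define

$$\Phi(x)=\|x\|+\sum_{j\ge1}r^{jq}\bigl(h_j(0)-h_j(x)\bigr)\qquad(x\in U).$$

This function is bounded, even, and convex, with $\Phi(0)=0$ and $\Phi\ge\|\cdot\|$. For $x\ne y$, the least $j\ge1$ with $2r^j\le\|x-y\|$ satisfies $r^j>r\|x-y\|/2$. Thus

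$$\Phi\Bigl(\frac{x+y}2\Bigr)\le\frac{\Phi(x)+\Phi(y)}2-\Bigl(\frac r2\Bigr)^q\|x-y\|^q.\tag{3.2}$$

Being bounded and convex on $U$, the function $\Phi$ has a finite Lipschitz constant $L$ on $\{\|x\|\le1/4\}$. Hence $\{\Phi\le1/8\}$ is the unit ball of an equivalent norm $|\cdot|$. If $|w|=1$, then $\Phi(w)=1/8$ and $\|w\|\le1/8$.

Let $|x|=|y|=1$, and write $z=(x+y)/2$ as $|z|w$ with $|w|=1$. By (3.2),

$$(r/2)^q\|x-y\|^q\le\Phi(w)-\Phi(z)\le L\|w-z\|\le\frac L8(1-|z|).$$

Thus $|\cdot|$ is $q$-uniformly convex, contrary to $q<q(Y)$. □

The second lemma produces a random segment along which every translate of the norm is, on average, almost affine.

**Lemma 3.3** *Let $X$ be infinite-dimensional and let $Y$ be a closed subspace of finite codimension. Let $0<\sigma<q(X)$, $\varepsilon>0$, and $r\in(0,1)$ with $r^\sigma<1/2$. Then there is a random pair $(a,v)$, taking finitely many values in $Y\times Y$, such that $\|a\|\le\varepsilon$, $\|v\|=\varepsilon r/8$, and*

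$$\mathbb E\,\Delta(z+a+\kappa v;v)\le\varepsilon r^\sigma\qquad\text{for all }z\in X\text{ and }\kappa\in[-1,1].\tag{3.3}$$

*Proof* By (2.5) and Lemma 3.2, $H_Y(r)>r^{-\sigma}/2$. Choose an admissible $Y$-valued martingale such that

$$W:=\mathbb E\sum_k\chi_r(d_k)\ge\tfrac12r^{-\sigma}\,\mathbb E\max\{1,\|M_n\|\}.$$

Select an index $k$ and an outcome $o$ with probability $\mathbb P(\{o\})\chi_r(d_k(o))/W$. Put

$$u=M_{k-1}(o),\qquad e=\frac{r\,d_k(o)}{\|d_k(o)\|}.$$

Then $\|e\|=r$, and $\|u\|<1$ by admissibility.

If $\|d\|\ge r$, the convexity of $\psi(\cdot,w)$ gives $\chi_r(d)\,\psi(w+r\hat d,w)\le\psi(w+d,w)$. Therefore, for every $z\in X$,

$$\mathbb E\,\psi(z+u+e,z+u)\le\frac1W\sum_k\mathbb E\,\psi(z+M_k,z+M_{k-1})=\frac{\mathbb E\|z+M_n\|-\|z\|}{W}\le2r^\sigma.\tag{3.4}$$

The equality holds because the terms that are linear in $d_k$ have mean zero.

For any $w\in X$, the function $g(s)=\psi(w+se,w)$ is nonnegative and nondecreasing on $[0,1]$. It differs from $\|w+se\|$ by an affine function of $s$. Thus, for $1/4\le s\le3/4$,

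$$\Delta(w+se;e/4)=g(s+\tfrac14)+g(s-\tfrac14)-2g(s)\le g(1)=\psi(w+e,w).\tag{3.5}$$

Set $a=\frac\varepsilon2(u+\frac12e)$ and $v=\frac\varepsilon8e$. With $z'=2z/\varepsilon$, homogeneity gives

$$\Delta(z+a+\kappa v;v)=\tfrac\varepsilon2\,\Delta\bigl(z'+u+(\tfrac12+\tfrac\kappa4)e;\,e/4\bigr).$$

Now (3.3) follows from (3.5) and from (3.4) applied to $z'$. □

Since (3.3) holds for every $z$, independent random segments of different sizes can be added without affecting one another's estimates. This is the idea of the third lemma.

**Lemma 3.4** *Let $X$ be infinite-dimensional, $0<\gamma<q(X)/2$, $b\in S_X$, and $\varepsilon>0$. Then there are a set $T\subset[0,1]$ and a mapping $\omega\colon T\to S_X$ such that $\dim_H\omega(T)\ge\gamma$ and*

$$\|\omega(t)-b\|\le\varepsilon,\qquad\psi(\omega(s),\omega(t))\le\varepsilon(s-t)^2\qquad(s,t\in T).$$

*Proof* Choose $\sigma$ with $2\gamma<\sigma<q(X)$, and put

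$$r=2^{-1/\gamma},\qquad\rho=r^{\sigma/2}<\tfrac12,\qquad\alpha_j=\frac1{j(j+1)}.$$

Note that $\sum_{j\ge1}\alpha_j=1$. Fix $\eta\in(0,1/2]$ such that $4\eta\le\varepsilon(1-2\rho)^2$.

We define subspaces $Y_j$ of finite codimension and random pairs $(a_j,v_j)$ inductively. Let $Y_1=\ker Jb$. Given $Y_j$, apply Lemma 3.3 to $Y_j$, with $\eta\alpha_j$ and $r^j$ in place of $\varepsilon$ and $r$, to obtain $(a_j,v_j)$. Let $Y_{j+1}$ consist of those $y\in Y_j$ such that $\langle y,Jv\rangle=0$ for each of the finitely many values $v$ of $v_j$. The subspaces $Y_j$ are not random, so we can take the pairs $(a_j,v_j)$ to be independent.

Let $\Sigma=\{0,1\}^{\mathbb N}$, with its uniform product measure $\nu$. For $\xi\in\Sigma$, put

$$w_\xi=b+\sum_{j\ge1}(a_j+\xi_j\alpha_jv_j).$$

The series converges uniformly in $\xi$ and in the outcome. We have $\|w_\xi-b\|\le2\eta$ and $\langle w_\xi,Jb\rangle=1$. Hence

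$$1\le\|w_\xi\|\le2,\qquad\|\hat w_\xi-b\|\le4\eta\le\varepsilon.\tag{3.6}$$

We first select an outcome. For fixed $\xi$ and $j$, the vector $w_\xi-a_j-\xi_j\alpha_jv_j$ is independent of $(a_j,v_j)$. Thus (3.3) gives $\mathbb E\,\Delta(w_\xi;v_j)\le\eta\alpha_j\rho^{2j}$. It follows that

$$Z(\xi)=\sum_{j\ge1}\rho^{-2j}\Delta(w_\xi;v_j)$$

has expectation at most $\eta$ for every $\xi$. By Fubini's theorem, there is an outcome for which $\int Z\,d\nu\le\eta$. Fix such an outcome from now on, and put $\Sigma'=\{\xi:Z(\xi)\le2\eta\}$. Then $\nu(\Sigma')\ge1/2$.

We next define $T$ and $\omega$. Suppose that $\xi,\xi'\in\Sigma'$ first differ at the index $k$. We have

$$w_{\xi'}=\sum_{j\ge1}\alpha_j\bigl(w_\xi+(\xi'_j-\xi_j)v_j\bigr).$$

By (3.6), the convexity and continuity of $\psi(\cdot,w_\xi)$, and (2.2),

$$\psi(\hat w_{\xi'},\hat w_\xi)\le\psi(w_{\xi'},w_\xi)\le\sum_{j\ge k}\alpha_j\Delta(w_\xi;v_j)\le\rho^{2k}Z(\xi)\le2\eta\rho^{2k}.\tag{3.7}$$

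Put $t(\xi)=(1-\rho)\sum_{j\ge1}\xi_j\rho^{j-1}\in[0,1]$. Then

$$|t(\xi)-t(\xi')|\ge(1-\rho)\rho^{k-1}-\rho^k\ge(1-2\rho)\rho^k.\tag{3.8}$$

In particular, $\xi\mapsto t(\xi)$ is injective. Set $T=t(\Sigma')$ and $\omega(t(\xi))=\hat w_\xi$. The two required inequalities follow from (3.6)–(3.8) and the choice of $\eta$.

It remains to estimate the dimension. If $\xi$ and $\xi'$ first differ at $k$, then $w_\xi-w_{\xi'}\in\pm\alpha_kv_k+Y_{k+1}$. Applying the functional $J\hat v_k$, we obtain

$$\|w_\xi-w_{\xi'}\|\ge\alpha_k\|v_k\|=\tfrac18\eta\,\alpha_k^2\,2^{-k/\gamma}.$$

Let $0<\gamma'<\gamma$. There is then a constant $L$, independent of $\xi,\xi'$, and $k$, such that $2^{-(k-1)}\le L\|w_\xi-w_{\xi'}\|^{\gamma'}$.

For a closed set $V\subset X$, consider $\Sigma_V=\{\xi:w_\xi\in V\}$. If this set has at least two elements, let $k$ be the least index at which two of them differ. Then

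$$\nu(\Sigma_V)\le2^{-(k-1)}\le L(\operatorname{diam}V)^{\gamma'}.$$

Otherwise $\nu(\Sigma_V)=0$. Hence every countable closed cover $\{V_i\}$ of $\{w_\xi:\xi\in\Sigma'\}$ satisfies $\sum_i(\operatorname{diam}V_i)^{\gamma'}\ge1/(2L)$. As $\gamma'<\gamma$ was arbitrary, this set has dimension at least $\gamma$.

Finally, this set is the image of $\omega(T)$ under $w\mapsto w/\langle w,Jb\rangle$. That mapping is Lipschitz on $\{w\in S_X:\langle w,Jb\rangle\ge1/2\}$, which contains $\omega(T)$ by (3.6). Therefore $\dim_H\omega(T)\ge\gamma$. □

*Proof of Theorem 3.1(ii)* Fix $b\in S_X$ and positive numbers $\gamma_m<q(X)/2$ with $\gamma_m\to q(X)/2$. For $m\ge2$, apply Lemma 3.4 with $\gamma_m$ and $\varepsilon_m=16^{-m}/128$ to obtain $T_m$ and $\omega_m$. Put

$$T'_m=4^{-m}(1+T_m),\qquad T=\bigcup_{m\ge2}T'_m\subset(0,\tfrac18],$$

and define $\omega(t)=\omega_m(4^mt-1)$ for $t\in T'_m$.

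We check (2.8). If $s,t\in T'_m$, then

$$\psi(\omega(s),\omega(t))\le\varepsilon_m16^m(s-t)^2\le\frac{(s-t)^2}{16}.$$

If one of $s,t$ lies in $T'_m$ and the other in $T'_n$ with $n>m$, then $|s-t|\ge4^{-m}/2$. In this case, (2.1) gives

$$\psi(\omega(s),\omega(t))\le\|\omega(s)-\omega(t)\|\le2\varepsilon_m\le\frac{(s-t)^2}{16}.$$

Let $f$ and $A$ be given by Lemma 2.2, and let $\beta_0\in[0,1)$. For all large $m$, we have $(1-2t)/(1-t)\ge\beta_0$ on $T'_m$. For these $m$, the image of $x_A([\beta_0,1))$ under $w\mapsto\hat w$ contains $\omega_m(T_m)$. Thus $\dim_Hx_A([\beta_0,1))\ge\gamma_m$, and we let $m\to\infty$. □

**Remark 3.5** Part (ii) concerns the path as a set, so no choice of the parameters $\beta_n$ avoids it. Let $A$ be the operator in (ii) and $\gamma<q(X)/2$. For all small $\varepsilon$, at least $\varepsilon^{-\gamma}$ iterates are needed to come within $\varepsilon$ of every point of $x_A([\beta_0,1))$. Moreover, no parametrization of this set by an interval is locally Hölder continuous of order greater than $2/q(X)$.

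## 4 Consequences of Theorem 3.1

In this section, $X$ is infinite-dimensional. Let $\mathrm d(X,\|\cdot\|)$ be the supremum of $\dim_Hx_A([0,1))$ over all maximal monotone operators $A$, where $J$ is the duality mapping of $\|\cdot\|$. We first determine how far a change of norm can reduce this number.

**Corollary 4.1** *Let $X$ be as in Theorem 3.1. Then*

$$\inf\mathrm d(X,|\cdot|)=\frac{q(X)}2,$$

*where the infimum is over all equivalent smooth and strictly convex norms. Moreover, $X$ is superreflexive if and only if, for one such norm, every path has finite Hausdorff dimension.*

*Proof* In view of Theorem 3.1, it suffices to show that if $X$ has an equivalent $q$-uniformly convex norm, then it has one that is also smooth. We use the averaging argument of John and Zizler [15].

Let $1/p+1/q=1$, and let $|\cdot|_*$ be an equivalent norm on $X^*$ satisfying (2.4). The original dual norm $\|\cdot\|$ is strictly convex, since $X$ is smooth and reflexive. On $X^*$, put

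$$G_n(u)=\inf_{w\in X^*}\bigl\{\|w\|^p+n|u-w|_*^p\bigr\},\qquad G=\sum_{n\ge1}2^{-n}G_n.$$

Each $G_n$ is even, convex, and $p$-homogeneous, and $c\|\cdot\|^p\le G_n\le\|\cdot\|^p$ with $c>0$ independent of $n$. Moreover, $G_n\to\|\cdot\|^p$ pointwise, and

$$G_n(u+v)+G_n(u-v)\le2G_n(u)+nK|v|_*^p.$$

Thus $G^{1/p}$ is an equivalent $p$-uniformly smooth norm on $X^*$.

If $G$ is affine on a segment, then so is every $G_n$, and hence so is $\|\cdot\|^p$. The segment is then a single point. Therefore $G^{1/p}$ is strictly convex, and its dual norm on $X$ is smooth and $q$-uniformly convex. □

The hypotheses of the convergence theorem in [1] place no restriction on the dimension of the path.

**Corollary 4.2** *There are a space $X$ and an operator $A$ satisfying all the hypotheses on $X$ and $A$ in [1, Theorem 3.5] such that $x_A$ extends to a continuous curve on $[0,1]$ and $\dim_Hx_A([\beta_0,1))=\infty$ for every $\beta_0\in[0,1)$.*

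*Proof* Let $X$ be the $\ell^2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_n)$, $n\ge2$. It is smooth, strictly convex, and reflexive, and it has the Kadec-Klee property because the summands are finite-dimensional. If $y$ has finite support, then $x\mapsto\langle y,Jx\rangle$ is a continuous function of finitely many coordinates, so it is uniformly continuous on bounded sets. By density, the same holds for every $y$. Hence the norm is uniformly Gâteaux differentiable. Since $\|\cdot\|_\infty\le\|\cdot\|_n\le2\|\cdot\|_\infty$ on $\mathbb R^n$, the space is not superreflexive, and $q(X)=\infty$.

Take $A$ from Theorem 3.1(ii). Its domain is $C$, and only continuity remains to be checked. In the notation of Lemma 2.1, $R_t$ is continuous, and (2.7) gives $\langle\omega(s),J\omega(t)\rangle\to1$ as $s\to t$. By reflexivity and strict convexity, $\omega(s)\rightharpoonup\omega(t)$. The Kadec-Klee property then gives norm convergence. The limit at $\beta=1$ exists by [1, Theorem 3.5]. □

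We now turn to the two applications treated in [1]. For $A=\partial(f+i_C)$, equation (1.2) is the scheme of [1, Corollary 4.1] for minimizing $f$ over $C$. It is also the scheme of [1, Corollary 4.2] for the variational inequality defined by $\nabla f$ and $C$.

**Corollary 4.3** *Let $X$ be an infinite-dimensional $L^p$ space or Schatten class $S_p$, where $1<p<\infty$.*

(i) *If $p\le2$, then every path is locally Lipschitz on $[0,1)$.*

(ii) *If $p>2$, then every path is locally Hölder continuous of order $2/p$ on $[0,1)$. There is a convex function $f$ with Lipschitz gradient such that, for $A=\partial(f+i_C)$,*

$$\dim_Hx_A([\beta_0,1))=\frac p2\qquad\text{for every }\beta_0\in[0,1).$$

*Moreover, $\mathrm d(X,|\cdot|)\ge p/2$ for every equivalent smooth and strictly convex norm.*

*Proof* These spaces are $\max\{2,p\}$-uniformly convex and $\min\{2,p\}$-uniformly smooth [10], and they contain $\ell^p$. Suppose that an equivalent norm satisfies (2.3). Applying that inequality successively to random sign sums of $n$ unit vectors of $\ell^p$, we get $n^{q/p}\ge cn$ for some $c>0$ and all $n$. Hence $q\ge p$. Thus $q(X)=\max\{2,p\}$, and Theorem 3.1 applies. □

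Finally, we show by a direct computation that fractal paths already occur in linear least squares problems.

**Example 4.4** *Let $X=L^p(0,1)$ with $(3+\sqrt5)/2<p<\infty$, and define $B\colon X\to\mathbb R^2$ by*

$$Bx=\Bigl(\int_0^1x(u)\,du,\ \int_0^1u\,x(u)\,du\Bigr).$$

*There is $b\in\mathbb R^2$ such that, for $f(x)=\frac12\|Bx-b\|_2^2$ and $A=\partial(f+i_C)$, the path $x_A$ contains an arc of Hausdorff dimension*

$$\frac{p(p-1)}{2p-1}>\max\Bigl\{1,\ \frac p2-\frac13\Bigr\}.$$

*Proof* Put $\alpha=1/(p-1)$ and $\theta=\alpha+1/p$. The condition on $p$ means that $\theta<1$, and the asserted dimension is $1/\theta$. For $c\in(0,1)$, let $w_c(u)=\operatorname{sgn}(u-c)|u-c|^\alpha$. Then

$$\|w_c\|^{p-2}Jw_c=u-c=B^*(-c,1).$$

We have $Bw_{1/2}=(0,m)$ with $m>0$, so $Bw_{1/2}$ and $(-1/2,1)$ are linearly independent. Set

$$b=Bw_{1/2}+\tfrac12\|w_{1/2}\|^{2-p}\,(-\tfrac12,1).$$

Both $Bw_c$ and $\|w_c\|$ are smooth functions of $c\in(0,1)$. For $c$ near $1/2$, we can therefore write

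$$b=\kappa(c)Bw_c+\mu(c)(-c,1)$$

with smooth positive functions $\kappa$ and $\mu$, where $\kappa(1/2)=1$. It follows that

$$\nabla f(\kappa(c)w_c)=-t(c)\,J(\kappa(c)w_c),\qquad t(c)=\frac{\mu(c)\|w_c\|^{p-2}}{\kappa(c)}.$$

Note that $t(1/2)=1/2$ and $\|w_{1/2}\|<1$. By (2.6), for $c$ near $1/2$ the path contains the point

$$z_c=(1-t(c))\,\kappa(c)\,w_c.$$

Let $c'=c+h$ with $h>0$. Integrating over $(c,c')$ for the lower bound, and over $\mathbb R$ for the upper bound, we find

$$\frac{h^{\alpha p+1}}{\alpha p+1}\le\|w_c-w_{c'}\|^p\le h^{\alpha p+1}\int_{\mathbb R}\Bigl|\operatorname{sgn}(v)|v|^\alpha-\operatorname{sgn}(v-1)|v-1|^\alpha\Bigr|^p\,dv.$$

The last integral is finite because $(1-\alpha)p>1$. The scalar factor in $z_c$ is smooth and positive, and $\theta<1$. Hence, on a small closed interval around $1/2$, the ratio $\|z_c-z_{c'}\|/|c-c'|^\theta$ lies between two positive constants. The corresponding points $z_c$ form an arc of dimension $1/\theta$. □
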